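# The opportunistic replacement problem: price shapes and approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the shape of the components' price curves governs the approximability of the opportunistic replacement problem. If every curve has at most $P$ valleys, we round the continuous relaxation within a factor $P+5$, for arbitrary positive set-up costs. For $P\ge3$, a factor $P-1-\varepsilon$ is NP-hard to achieve. Our main result is a polynomial-time approximation scheme for instances in which every curve has one valley and the set-up costs lie within a fixed ratio of each other. This covers any mixture of falling, rising and convex prices, and the class is strongly NP-hard. In contrast, one temporary surcharge per component makes the problem APX-hard, even with a constant set-up cost. The scheme decomposes the planning period by means of Følner sets in the affine group of the line.

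## 1 Introduction

Spare parts seldom keep their prices over the life of an engine or a turbine. Some become cheaper as production matures, some become dearer as they grow obsolete, and some do both in turn. The opportunistic replacement model of Almgren, Andréasson, Patriksson, Strömberg and Wojciechowski [2] therefore lets prices depend on time.

Their analysis uses this freedom in two opposite ways. Rapidly oscillating prices encode set covering. Monotone prices allow each component to be scheduled greedily once the maintenance occasions are known, although the occasions must still be chosen. This suggests a question that seems not to have been raised: *for which shapes of prices can a nearly optimal schedule be found in polynomial time?*

For set-up costs of bounded ratio, the dividing line is the first peak. If no price rises and later falls, any fixed accuracy is attainable in polynomial time (Theorem 2). If each price may rise once and fall once, this is impossible unless $\mathrm P=\mathrm{NP}$ (Proposition 2). For more complicated curves, the best ratio is the number of valleys, up to an additive constant (Proposition 1 and Theorem 1).

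The reason is the following. A component must jump over a price peak, and the jump can link any two times. Without peaks, the relevant long-range links join times near $L,2L,3L,\dots$ and $H-L,H-2L,\dots$, where $L$ is a life and $H$ is the end of the horizon. These links come from a group of affine maps. That group is amenable, so the instance falls into small pieces after a small fraction of the links is given up.

## 2 The model and the shape of prices

The components form a set $\mathcal N$, and the times are $\mathcal T=\{1,\dots,T\}$. Component $i$ has an integer life $T_i\in[2,T]$ and prices $c_{it}\ge0$. A maintenance occasion at time $t$ has set-up cost $d_t>0$. All costs are rational and are listed in the input. The model of [2] is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{t\in\mathcal T}\Big(d_tz_t+\sum_{i\in\mathcal N}c_{it}x_{it}\Big)\\
\text{subject to}\quad&\sum_{t=\ell+1}^{\ell+T_i}x_{it}\ge1,&&0\le \ell\le T-T_i,\ i\in\mathcal N,\\
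&0\le x_{it}\le z_t\le1,\quad x_{it},z_t\text{ integer},&&t\in\mathcal T,\ i\in\mathcal N.
\end{aligned}\tag{1}
$$

We denote its optimal value by OPT.

**Definition 1 (valleys).** A *valley* of a price curve is an interval of times on which the curve is first non-increasing and then non-decreasing. Either part may be absent. The curve has *at most $P$ valleys* if $\mathcal T$ can be partitioned into at most $P$ such intervals.

For example, a constant price with one temporary discount has one valley. A constant price with one temporary surcharge needs two.

We describe schedules by their sets of occasions. Put $H=T+1$ and $p=\min_iT_i$. For $Z\subseteq\mathcal T$, let $\bar Z=Z\cup(\mathbb Z\setminus\mathcal T)$. Call $Z$ *feasible* if consecutive elements of $\bar Z$ differ by at most $p$.

A *chain* for component $i$ is a sequence $0=t_0<t_1<\dots<t_{n+1}=H$ in $\bar Z$ with steps of length at most $T_i$. It has $n$ replacements and price $\sum_{k=1}^nc_{it_k}$. Let $C_i(Z)$ be the least price of a chain, which is a shortest path length. Then (1) asks for a feasible $Z$ minimizing

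$$\operatorname{cost}(Z)=d(Z)+\sum_iC_i(Z),\qquad d(Z)=\sum_{t\in Z}d_t.$$

Each $C_i$ is *antitone*: it does not increase when $Z$ is enlarged.

Section 3 reviews related work, and Section 4 gives the lower bounds. Section 5 rounds the relaxation. Section 6 studies a single component with one valley, and Section 7 builds the approximation scheme.

## 3 Literature overview

The model goes back to Dickman, Epstein and Wilamowsky [6]. The time-dependent version, its NP-hardness and the greedy rule for monotone prices are in [2]. The journal version [3] adds facets and elimination constraints. We know of no earlier approximation guarantee in terms of the shape of the prices.

When all costs are constant, (1) is a special case of joint replenishment with deadlines. Bienkowski et al. [5] approximate that problem within $1.574$, and show that it is APX-hard even for demand periods of equal length. Levi et al. [12] give constant factors for life-limited components with time-independent submodular costs. Nonner and Sviridenko [14] and Segev [16] give approximation schemes for joint replenishment with stationary data. Our treatment of short-lived components in blocks follows the spirit of that work. None of these results covers the time-dependent prices of (1).

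Theorem 1 combines shifted-grid rounding, as in [13], with the choice of a heaviest interval, as in [9]. The overall plan of Theorem 2 is that of Baker [4]: give up a small part of the instance and solve the remaining pieces exactly. Our decomposition uses Følner sets [8]. It is a finite, weighted relative of the Ornstein–Weiss tilings [15], and it selects threshold sets in the manner of Kleinberg and Tardos [11]. The new step is to show that a few extra occasions make the replacement costs local with respect to an affine group action.

## 4 Complexity analysis

Throughout this section $d_t=1$. The first statement is a direct consequence of the reduction in [2].

**Proposition 1 (many valleys).** *Fix $\varepsilon>0$. With at most $P$ valleys per curve, (1) is NP-hard to approximate within $P-1-\varepsilon$ for $P\ge3$. Under the Unique Games Conjecture, it is NP-hard to approximate within $P-\varepsilon$ for $P\ge2$.*

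*Proof.* These bounds hold for vertex cover in $P$-uniform hypergraphs [7, 10]. Following [2], take the vertices as times. For each hyperedge, take a component of life $T$, with price $0$ on the hyperedge and $2$ elsewhere. Its curve has at most $P$ valleys. A cover gives a schedule of the same cost. A schedule gives a cover of no greater cost, after one vertex is added for each component that pays a positive price. □

We next use the APX-hardness of vertex cover in cubic graphs [1]. Let the graph have vertices $1,\dots,n$, and let $\tau\ge n/2$ be the size of a minimum cover.

**Proposition 2 (one surcharge).** *Problem (1) is APX-hard when every price curve is a positive constant on one interval and zero elsewhere.*

*Proof.* Let $T=2n+1$. For each vertex $u$, take a component of life $2$ with price $T$ at time $2u$. For each edge $\{u,w\}$ with $u<w$, take a component of life $2(w-u)+1$ with price $T$ at the times strictly between $2u$ and $2w$. All other prices are zero.

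Consider a schedule that pays no positive price. The vertex components force all odd times into $Z$. The component of $\{u,w\}$ is replaced in the window $[2u,2w]$, so $2u$ or $2w$ lies in $Z$.

Conversely, suppose that $Z$ contains all odd times and one of $2u,2w$. That time, together with the odd times outside $[2u,2w]$, gives the edge component a chain of price zero.

A schedule that pays a positive price is worse than $Z=\mathcal T$. Hence $\mathrm{OPT}=n+1+\tau\le4\tau$, and a $(1+\varepsilon)$-approximate schedule gives a cover of size at most $(1+4\varepsilon)\tau$. □

The last result shows that the scheme of Section 7 cannot be made fully polynomial unless $\mathrm P=\mathrm{NP}$. It concerns the non-increasing prices raised in [2, Section 4], though not constant prices.

**Proposition 3 (one valley).** *Problem (1) is strongly NP-hard for non-increasing prices in $\{0,1\}$.*

*Proof.* Give the $m$ edges of a cubic graph distinct primes $L_e>2m$ of polynomial size. Choose positive *vertex times* $y_1<\dots<y_n$, at least two apart, so that for each edge $e=\{u,w\}$ with $u<w$,

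$$y_u\equiv0,\qquad y_w\equiv-1,\qquad y_v\not\equiv0,-1\ \ (v\notin e)\pmod{L_e}.$$

The three congruences at a vertex define an arithmetic progression. Each of the other $m-3$ primes excludes at most two of any $2m$ consecutive terms. Thus the vertex times can be found successively, and they have polynomial size. Put $T=y_n+1$.

For each non-vertex time $t\ge2$, take a component of life $t$, with price $1$ before $t$ and $0$ from $t$ on. Adding a missing such time to $Z$ costs $1$ and saves at least $1$. We may therefore assume that $Z$ contains them all, which also makes $Z$ feasible.

For each edge $e=\{u,w\}$ with $u<w$, take a component of life $L_e$, with price $1$ before $y_w$ and $0$ from $y_w$ on. Write $y_u=jL_e$ and $y_w=k_eL_e-1$. Every chain pays at least $k_e-1$. If $y_u\in Z$, the times $L_e,2L_e,\dots,k_eL_e$ begin a chain attaining this bound. If $y_w\in Z$, so do the times $L_e-1,\dots,k_eL_e-1$.

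If neither lies in $Z$, the $j$th replacement is no later than $y_u-1$. The $k_e$th is then no later than $y_w$, and hence strictly earlier. The price is at least $k_e$. Consequently

$$\mathrm{OPT}=(T-1-n)+\sum_e(k_e-1)+\tau.\qquad\square$$

## 5 The continuous relaxation

**Theorem 1 (rounding).** *If every price curve has at most $P$ valleys, one can find in polynomial time a schedule costing at most $P+5$ times the value of the continuous relaxation of (1). The positive set-up costs may be arbitrary.*

*Proof.* Let $(x,z)$ solve the relaxation, and put $\rho=P+5$. For $\xi\in[0,1)$, let $Z$ consist of the times $t$ for which $\big(\rho\sum_{s<t}z_s,\ \rho\sum_{s\le t}z_s\big]$ meets $\xi+\mathbb Z$. Every interval of times with $z$-mass at least $1/\rho$ meets $Z$. The average of $d(Z)$ over $\xi$ is at most $\rho\sum_td_tz_t$. Only $O(T)$ different sets arise, and we take the cheapest.

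Fix a component $i$. For $j\ge1$, let $x^j_t$ be the length of

$$\Big(\sum_{s<t}x_{is},\ \sum_{s\le t}x_{is}\Big]\cap(j-1,j].$$

Let $J_j$ be the smallest interval of times containing the support of $x^j$, and put

$$\gamma_j=\sum_tc_{it}x_t^j,\qquad Q_j=\{t\in J_j:c_{it}\le\rho\gamma_j/2\}.$$

By Markov's inequality, $x^j$ has mass at most $2/\rho$ outside $Q_j$.

Let $V$ be a window of $T_i$ consecutive times. Its $x_i$-mass is at least $1$, so $x^j(V)+x^{j+1}(V)\ge1$ for some $j$. Hence

$$x^j(V\cap Q_j)+x^{j+1}(V\cap Q_{j+1})\ge1-4/\rho=(P+1)/\rho.$$

Each valley of the partition meets $Q_j$ in an interval, and at most one valley meets both $J_j$ and $J_{j+1}$. The two sets above therefore consist of at most $P+1$ intervals in total. One of these has $x_i$-mass, and thus $z$-mass, at least $1/\rho$. It follows that $\bigcup_j(Z\cap Q_j)$ meets every window.

The times strictly between the ends of $J_j$ have $x_i$-mass less than $1$, so those ends differ by at most $T_i$. A window that meets $Z\cap Q_j$ must therefore contain its first or its last element. Replace component $i$ at these elements only. The price is at most $\sum_j\rho\gamma_j=\rho\sum_tc_{it}x_{it}$. □

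## 6 Special properties of one-valley prices

Fix a component with life $L$ and a price $c(t)$ that is non-increasing on $[1,v]$ and non-decreasing on $[v,T]$. For feasible $Z$, define greedy times from both ends by $l_0=0$, $r_0=H$ and

$$l_k=\max\{t\in\bar Z:t\le l_{k-1}+L\},\qquad r_k=\min\{t\in\bar Z:t\ge r_{k-1}-L\}.$$

Feasibility and maximality give

$$L-p<l_k-l_{k-1}\le L,\qquad l_{k+2}>l_k+L.\tag{2}$$

By induction, any sequence $0=t_0,t_1,\dots$ in $\bar Z$ with steps at most $L$ satisfies $t_k\le l_k$. In particular, enlarging $Z$ cannot decrease $l_k$. The reflection $t\mapsto H-t$ gives the corresponding facts for $r_k$.

### 6.1 A two-sided greedy rule

Let $a$ be the number of $k\ge1$ with $l_k\le v$, and $b$ the number with $r_k>v$. Let $m$ be the least number of replacements in a chain. Put

$$C^-=\sum_{k=1}^ac(l_k),\qquad C^+=\sum_{k=1}^bc(r_k),\qquad C^0=\min_{t\in Z}c(t).$$

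All of these are functions of $Z$. The minimum $C^0$ is attained at one of the two *neighbours* of $v$: the last element of $\bar Z$ that is at most $v$, or the first that exceeds $v$.

**Lemma 1 (price formula).** *The least price of a chain is $C=C^-+C^++\chi C^0$, where $\chi=1$ if $m>a+b$ and $\chi=0$ otherwise.*

*Proof.* In a chain with $n$ replacements, $t_k\le l_k\le v$ for $k\le a$, and $t_{n+1-k}\ge r_k>v$ for $k\le b$. Thus $n\ge a+b$, and the price is at least $C^-+C^++(n-a-b)C^0$. This gives the lower bound.

If $m=a+b$, a chain with $m$ replacements shows that $r_b-l_a\le t_{a+1}-t_a\le L$. Then $l_0,\dots,l_a,r_b,\dots,r_0$ is a chain of the required price.

If $m>a+b$, that sequence is not a chain, so $r_b-l_a>L$. Let $t$ be a neighbour of $v$ attaining $C^0$. Since $r_{b+1}\le v<l_{a+1}$,

$$l_a<r_b-L\le r_{b+1}\le t\le l_{a+1}\le l_a+L<r_b.$$

Inserting $t$ between $l_a$ and $r_b$ gives a chain of the required price. □

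Let $n_s$ be the number of $k\ge1$ with $l_k\le s$. It is antitone, and

$$C^-=c(v)\,n_v+\sum_{s=1}^{v-1}\big(c(s)-c(s+1)\big)n_s.\tag{3}$$

The coefficients are non-negative, so $C^-$ is antitone. By reflection, $C^+$ has an expansion of the same kind.

### 6.2 Frequently replaced components

Fix an integer $q\ge5$, and put $K=q^3$ and $B=q^2p$. A component is *rare* if $H\le KL$, and *frequent* otherwise.

The *blocks* are the intervals $J_j=[jB,(j+1)B]\cap[0,H]$ with $0\le jB<H$, together with their reflections. Let $X_0$ be the set of block ends in $\mathcal T$. For feasible $Z\supseteq X_0$, the *block count* $e_J$ is the least number of steps of length at most $L$, along $\bar Z$, from one end of $J$ to the other. It is antitone.

We call $n_s$, and its reflected counterpart, a *short count* if $s<KL$. By (2), a short count is determined by the first $2K$ greedy times.

**Lemma 2 (surrogate price).** *For each frequent component one can construct in polynomial time a function $F$ that is a non-negative linear combination of a constant, short counts and block counts, and that satisfies*

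$$C(Z)\le F(Z)\le(1+5/q)\,C(Z)\quad\text{for all feasible }Z\supseteq X_0.$$

*Proof.* Every chain has at least $K$ replacements, so $C^0\le C/K$. Lemma 1 gives

$$C^-+C^+\le C\le\tfrac K{K-1}(C^-+C^+).$$

We have $\frac K{K-1}(1+4/q)\le1+5/q$. By (3) and symmetry, it therefore suffices to replace each $n_s$ with $s\ge KL$ by a permitted expression $\tilde n_s$ satisfying $n_s\le\tilde n_s\le(1+4/q)n_s$. For such $s$, the inequality $n_s\ge\lfloor s/L\rfloor\ge K$ gives

$$s/L\le(1+1/K)\,n_s.\tag{4}$$

If $L\ge qp$, take the constant $\tilde n_s=s/(L-p)$. The lower bound follows from (2), and the upper bound from (4).

If $L<qp$, take $\tilde n_s=\sum_{j:\,jB\le s}e_{J_j}$. Concatenating the block crossings leads from $0$ past $s$ in $\tilde n_s$ steps, so $n_s\le\tilde n_s$.

For the upper bound, each of the $\lfloor s/B\rfloor$ blocks $J_j$ inside $[0,s]$ can be crossed through the greedy times in its interior. This takes one more step than there are such times. The last block needs at most $2B/L+2$ steps, because two greedy steps advance by more than $L$. Since $B>qL$, $s\ge qB$ and $s\ge KL$, inequality (4) yields

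$$\tilde n_s-n_s\le\frac sB+\frac{2B}L+2\le\Big(\frac3q+\frac2K\Big)\frac sL\le\frac4q\,n_s.\qquad\square$$

We write $F_i$ for this function if $i$ is frequent, and set $F_i=C_i$ if $i$ is rare.

## 7 The approximation scheme

**Theorem 2 (approximation scheme).** *Fix $\varepsilon>0$ and $\kappa\ge1$. There is a deterministic polynomial-time algorithm that finds a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ for every instance of (1) in which each price curve has one valley and $\max_td_t\le\kappa\min_td_t$.*

Fix an integer $q\ge\max\{5,\kappa,52/\varepsilon\}$, and scale the costs so that $1\le d_t\le q$. Let $Z^*$ be optimal, and let $v_i$ be the time $v$ of Section 6 for component $i$.

### 7.1 Decomposing the planning period

Let $S$ consist of the $4K$ maps $t\mapsto kt$ and $t\mapsto H-kt$, for $1\le k\le2K$. Given $\Lambda\subseteq\{0,\dots,H\}$ containing $0$ and $H$, an *atom* is an open real interval between consecutive elements of $\Lambda$ that contains an integer. For an atom $I$ and a set $G$ of atoms, put

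$$\Omega_I=\bigcup_{\sigma\in S}\sigma(I),\qquad\Omega_G=\bigcup_{I\in G}\Omega_I.$$

Note that $I\subseteq\Omega_I$.

**Lemma 3 (affine decomposition).** *There is a constant $A$, depending only on $q$, with the following property. Given non-negative weights $\nu$ on $\{0,\dots,H\}$, of total $|\nu|$, and a number $W>0$, one can find in polynomial time a set $\Lambda$ and a partition of its atoms into groups $G_0,G_1,\dots$ such that*

1. *$|\Lambda|\le2+A|\nu|/W$;*
2. *the sets $\Omega_{G_j}$, $j\ge1$, are pairwise disjoint and satisfy $\nu(\Omega_{G_j})\le W$;*
3. *$\nu(\Omega_{G_0})\le|\nu|/q$.*

*Proof.* Put $\eta=1/(q|S|)$, and write $\langle\alpha,\beta\rangle$ for the map $t\mapsto\alpha t+\beta H$. Composing it on the right with a member of $S$ gives $\langle k\alpha,\beta\rangle$ or $\langle-k\alpha,\beta+\alpha\rangle$.

Let $\Phi$ consist of the maps with

$$\alpha=\pm\prod_{\pi\le2K\text{ prime}}\pi^{e_\pi},\qquad e_\pi\in\{0,\dots,N_1\},\qquad\beta\in\{0,\dots,N_2\}.$$

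Choose first $N_1$ and then $N_2$ large. For each $\sigma\in S$, all but an arbitrarily small fraction of $\Phi\sigma$ then lies in $\Phi$, and $|\Phi\sigma|=|\Phi|$. We can thus fix $N_1,N_2$, depending only on $q$, so that

$$\Phi^\cap=\bigcap_{\sigma\in S}\Phi\sigma\quad\text{and}\quad\Phi^\cup=\bigcup_{\sigma\in S}\Phi\sigma\quad\text{satisfy}\quad|\Phi^\cap|\ge(1-\eta)|\Phi^\cup|.$$

*Atoms.* For every $t$ and every $g\in\Phi$, place the weight $\nu(t)$ at $g(t)$. Scan the real line from the left, and make a point a *cut* whenever it brings the weight accumulated since the last cut above $W$. There are at most $|\Phi||\nu|/W$ cuts. Their complement consists of open intervals, called *cells*, each of weight at most $W$.

Let $\Lambda$ consist of $0$, $H$, and the floors and ceilings of all real $t\in[0,H]$ that some map in $\Phi^\cup$ sends to a cut. Statement 1 holds with $A=2|\Phi||\Phi^\cup|$. No atom contains such a $t$, so each $h\in\Phi^\cup$ maps each atom into a single cell.

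*Regions.* For a cell $E$ and an integer $1\le\theta\le|\Phi|$, define the region

$$R(E,\theta)=\{t\in\mathbb R:\ g(t)\in E\text{ for at least }\theta\text{ maps }g\in\Phi\}.$$

We count regions by their indices $(E,\theta)$. Every point of $R(E,\theta)$ has placed its weight in $E$, so $\nu(R(E,\theta))\le W$.

Let $I$ be an atom, $t\in I$ and $\sigma\in S$. The number of $g\in\Phi$ with $g(\sigma(t))\in E$ equals the number of $h\in\Phi\sigma$ with $h(I)\subseteq E$. This lies between the corresponding numbers for $\Phi^\cap$ and $\Phi^\cup$. Summing over $E$, we see that at least $|\Phi^\cap|$ regions contain $\Omega_I$, while at most $|\Phi^\cup|$ regions meet it. Among the regions meeting $\Omega_I$, at most a fraction $\eta$ therefore fail to contain it.

*Groups.* Give each atom $I$ the mass $\nu(\Omega_I)$, and repeat the following while atoms remain. For a region $R$, let $U(R)$ be the set of remaining atoms for which $\Omega_I$ meets $R$. By averaging over the regions with $U(R)\ne\emptyset$, there is one for which the atoms of $U(R)$ with $\Omega_I\not\subseteq R$ carry at most a fraction $\eta$ of the mass of $U(R)$. Put these atoms in $G_0$, make the rest of $U(R)$ a new group, and remove $U(R)$.

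The set $\Omega_G$ of the new group lies in $R$, and those of later groups avoid $R$. This proves statement 2. Each $\sigma$ maps the atoms to disjoint intervals, so their total mass is at most $|S||\nu|$. The mass of $G_0$ is at most $\eta|S||\nu|=|\nu|/q$, which proves statement 3. □

### 7.2 Making the prices local

Feasibility gives $H/p\le|Z^*|+1\le2\,\mathrm{OPT}$, so

$$d(X_0)\le2qH/B\le4\,\mathrm{OPT}/q.$$

Let $Z'$ be the union of $X_0$ and the occasions given by Theorem 1 with $P=1$. Then $\operatorname{cost}(Z')\le7\,\mathrm{OPT}$. Define $\nu$ by adding up the following weights.

- Each $t\in Z'$ receives $d_t$.
- For each rare component $i$, both $T_i$ and $v_i$ receive $C_i(Z')$.
- For each frequent component $i$, evaluate the summands of $F_i$ at $Z'$. The value of a short-count summand is placed at $T_i$. The value of a block-count summand is placed at the left end of its block.

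Thus $|\nu|\le2\operatorname{cost}(Z')\le14\,\mathrm{OPT}$. Put $M=4K+4q^4$, and apply Lemma 3 with the constant $W=q^2AM$.

For an interval $J=[x,y]$ with integer ends, define the subdivision

$$D_n(J)=\{x+\lfloor j(y-x)/k\rfloor:\ 0<j<k\le n\}.$$

It has at most $n^2$ points. Suppose that $\bar Z$ contains these points and the ends of $J$, and that $y-x\le nL$. A component of life $L$ can then cross $J$ in $\lceil(y-x)/L\rceil$ steps, which is the least possible.

We commit to the set $X$ of all times in $\mathcal T$ that belong to one of the following sets:

- $X_0$ or $D_K([0,H])$;
- $\sigma(\Lambda)$, for $\sigma\in S$;
- $D_{q^2}(J)$, for a block $J$ that meets $\Lambda$.

A point lies in at most four blocks, so $|X\setminus X_0|\le K^2+M|\Lambda|$. With the constant $\Gamma=q(K^2+2M)$, we obtain

$$d(X)\le\frac{4\,\mathrm{OPT}}q+\Gamma+\frac{qMA|\nu|}W\le\frac{18\,\mathrm{OPT}}q+\Gamma.\tag{5}$$

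**Lemma 4 (locality).** *On feasible sets $Z\supseteq X$ there is a representation*

$$\sum_iF_i(Z)=f_0+\sum_{I\text{ atom}}f_I(Z),$$

*where $f_0$ is constant. Each $f_I$ is non-negative, antitone, computable in polynomial time and determined by $Z\cap\Omega_I$. Moreover, $f_I(X\cup Z')\le\nu(I)$.*

*Proof.* We begin with two observations.

(a) If $T_i\in\Lambda$, then $l_k=kT_i$ and $r_k=H-kT_i$ for $k\le2K$. Otherwise $T_i$ lies in an atom $I=(\lambda,\lambda')$. Since $k\lambda\in\bar Z$, induction gives

$$k\lambda\le l_k\le l_{k-1}+T_i\le kT_i<k\lambda',\qquad 1\le k\le2K.$$

Thus $l_k$ is the largest element of $\bar Z\cap[k\lambda,\,l_{k-1}+T_i]$, and it is determined by $Z\cap\Omega_I$. Likewise, $r_k$ lies in $[H-k\lambda',H-k\lambda]$ and is determined by $Z\cap\Omega_I$.

(b) Suppose that $v_i$ lies in a closed interval whose ends belong to $\bar X$. Then $C^0$ is determined by the part of $Z$ in the interior of that interval. Indeed, if $v_i$ is an end, then $v_i\in X$ and $C^0$ is constant. Otherwise both neighbours of $v_i$ lie in the interval.

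We now assign summands to atoms. Constant summands go to $f_0$.

Let $i$ be frequent. By (a), a short-count summand is constant or can be assigned to the atom of $T_i$. If a block meets $\Lambda$, its count is constant, since $B\le q^2T_i$ and $X$ contains its subdivision. Any other block lies inside one atom, and we assign its summand to that atom.

Let $i$ be rare. The number $m$ in Lemma 1 is constant, because $X$ contains the subdivision of $[0,H]$. By (2), the quantities $a,b,C^-,C^+$ are determined by the greedy times with $k\le2K$. There are two cases.

- Suppose that $T_i$ lies in an atom $I$ and $v_i$ lies in the closure of $\Omega_I$. By (a) and (b), every ingredient of Lemma 1 is determined by $Z\cap\Omega_I$. Assign all of $C_i$ to $I$.
- Otherwise, (a) shows that each of these greedy times is fixed, or is confined to an interval that avoids $v_i$. Hence $a$, $b$ and $\chi$ are constant. Assign $C^-+C^+$ to the atom of $T_i$, and, using (b), assign $\chi C^0$ to the atom of $v_i$. If either point lies in $\Lambda$, the corresponding summand is constant.

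Every assigned summand is non-negative and antitone. Its value at $X\cup Z'$ is at most the weight that was placed for it in its atom. For the second case, this follows from $C_i(X\cup Z')\le C_i(Z')$. Summing within each atom proves the lemma. □

### 7.3 The algorithm

*Proof of Theorem 2.* First examine all sets of at most $q\Gamma$ occasions. If $\mathrm{OPT}\le q\Gamma$, this finds an optimum. The algorithm returns the best of these schedules and the one constructed below. We may therefore assume that $\mathrm{OPT}>q\Gamma$, so that (5) gives $d(X)\le19\,\mathrm{OPT}/q$.

Write $\Omega_j=\Omega_{G_j}$. For $Y\subseteq\mathcal T\cap\Omega_j$, put

$$\hat Y=X\cup Y\cup(\mathcal T\setminus\Omega_j).$$

Call $Y$ *admissible* for group $j$ if $\hat Y$ is feasible, and in that case set

$$\varphi_j(Y)=d(Y)+\sum_{I\in G_j}f_I(\hat Y).$$

For every feasible $Z$, the set $Z\cap\Omega_j$ is admissible, and Lemma 4 gives

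$$\varphi_j(Z\cap\Omega_j)=d(Z\cap\Omega_j)+\sum_{I\in G_j}f_I(X\cup Z).\tag{6}$$

In particular, $\varphi_j(Z'\cap\Omega_j)\le2\nu(\Omega_j)$.

For $j\ge1$, the minimum of $\varphi_j$ is thus at most $2W$. Since $d_t\ge1$, a minimizer $Y_j$ has at most $2W$ elements, and we find one by enumeration. For $j=0$, take $Y_0=Z'\cap\Omega_0$, so that

$$\varphi_0(Y_0)\le2|\nu|/q\le28\,\mathrm{OPT}/q.$$

Let $Z=X\cup\bigcup_{j\ge0}Y_j$.

This set is feasible. Suppose that $p$ consecutive times of $\mathcal T$ avoid $Z$. They avoid $\Lambda$, so they lie in one atom $I$, say in $G_j$. Since $I\subseteq\Omega_j$, they also avoid $\hat Y_j$. This contradicts admissibility.

For $I\in G_j$, Lemma 4 gives $f_I(Z)=f_I(Z\cup(\mathcal T\setminus\Omega_j))\le f_I(\hat Y_j)$. For $j\ge1$, compare $Y_j$ with $Z^*\cap\Omega_j$, using (6) and the disjointness of these sets. We obtain

$$
\begin{aligned}
\operatorname{cost}(Z)&\le d(X)+\varphi_0(Y_0)+f_0+\sum_{j\ge1}\varphi_j(Y_j)\\
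&\le\frac{47}q\,\mathrm{OPT}+d(Z^*)+\sum_iF_i(X\cup Z^*)\\
&\le\Big(1+\frac{52}q\Big)\mathrm{OPT}.
\end{aligned}
$$

The last step uses $F_i(X\cup Z^*)\le(1+5/q)\,C_i(Z^*)$. Since $W$ and $\Gamma$ depend only on $q$, the running time is polynomial. □

## 8 Conclusions and future research

The number of valleys in the price curves determines the approximation ratio of the opportunistic replacement problem up to an additive constant, assuming $\mathrm P\ne\mathrm{NP}$. With set-up costs of bounded ratio, one valley admits an approximation scheme and one peak does not. Temporary discounts and temporary surcharges thus lead to problems of different complexity.

The exponent in the running time of Theorem 2 is very large, so the theorem is a classification rather than a practical method. The bound on the ratio of set-up costs is used to pay for the extra occasions $X$ while keeping the subproblems small. Without that bound we have proved only the factor $6$ for one valley. Whether a scheme exists in that generality remains open, even when all costs are non-increasing.
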